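\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{question}[theorem]{Question}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Var{\mathrm{Var}}
\def\oV{\overline{V}}
\def\uV{\underline{V}}
\def\oQ{\overline{Q}}
\def\uQ{\underline{Q}}
\def\tN{\widetilde{N}}

\begin{document}

\title{A Short Regret Analysis of Differentially Private Self-Play}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Qiao and Wang's regret bound for DP-Nash-VI, a differentially private algorithm for two-player zero-sum Markov games. The algorithm is unchanged, every Privatizer they allow is covered, and the bound matches theirs down to the lower-order terms and logarithmic factors. The main idea is to track the width of the confidence interval plus a small multiple of its squared midpoint. The variance in the Bernstein bonus cancels from the recursion for this potential, so regret reduces to a sum of reciprocal visit counts. The only probabilistic tools are Bernstein's inequality for independent variables and Markov's inequality.
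\end{abstract}

\tableofcontents

\section{Introduction}

In reinforcement learning with self-play, one learner controls both sides of an unknown game and improves both policies from the trajectories it observes. When the trajectories come from users, as in driving or negotiation, the learner should not disclose them. Differential privacy \citep{dwork} makes this requirement precise. In tabular problems it is usually met by letting the learner plan with noisy visitation counts only.

\citet{qw24} proposed such an algorithm for zero-sum Markov games, DP-Nash-VI. Their main theorem shows that count errors of size $E$ add only $\widetilde O(H^2S^2ABE)$ to the non-private regret of \citet{liu}. Much of the proof concerns the variance in the exploration bonus. That variance is computed from a noisy kernel and a data-dependent value function, and it is converted into the true variance of the executed policy's value before it is summed. This suggests the following question.

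\begin{question}
Can the regret of DP-Nash-VI be bounded at the same rate without converting or summing the variances in its bonus?
\end{question}

\noindent\textbf{Our contributions.} We show that it can. Table~\ref{tab} compares the two proofs.
\begin{itemize}
\item We introduce the potential $\text{width}+\lambda\cdot\text{midpoint}^2$. It obeys a deterministic linear recursion with no variance term (Lemma~\ref{lem:potential}). This is the main new step.
\item We derive every property of the private kernel from one use of Bernstein's inequality (Lemma~\ref{lem:kernel}). The non-private empirical kernel is never needed.
\item We sum over episodes with one supermartingale, built from the product of the visit counts (Lemma~\ref{lem:counts}).
\end{itemize}
The whole proof is Appendix~\ref{app:main}. It imports no lemma from the reinforcement learning literature.

\begin{table}[t]
\centering\small
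\begin{tabular}{|p{0.2\linewidth}|p{0.47\linewidth}|p{0.22\linewidth}|}
\hline
Task & \citet{qw24} & This paper\\
\hline
Kernel error & $\ell_1$, Bernstein and empirical Bernstein bounds (Lemmas B.1--B.3, with proofs referred to earlier work) & Bernstein only\\
\hline
Comparing variances & Three comparisons (Lemmas B.5, B.7, B.8) & One, for optimism\\
\hline
Summing variances & Cauchy--Schwarz, the law of total variance and its concentration \citep[Lemma 8]{azar} & Cancelled by the potential\\
\hline
Summing over episodes & Two Azuma--Hoeffding bounds, sums of $N^{-1/2}$ and of $N^{-1}$ & One supermartingale\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}\label{tab}
\end{table}

\subsection{Related work}

The only earlier proof of the theorem that we know is that of \citet{qw24}. It combines the analysis of Nash-VI by \citet{liu} with the estimates for private counts of \citet{qw23}. Our proof of optimism keeps the backward induction of \citet{liu} and \citet{qw24}, and only shortens its estimates. The device behind it goes back to \citet{azar}: split off $V^\star$ and control the remainder coordinatewise, at the price of a factor $1+1/H$.

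The potential has several single-agent precedents. \citet{zhang} bound sums of variances by telescoping squared value functions; see \citet[Lemma 5.1]{goo} for a recent use. \citet{menard} sum variances in the empirical model and work with recursions driven by $1/n$. The closest is \citet{lee}, who separate the variance from $1/n$ with a parameter $\lambda$ and absorb it by a quadratic term in a backward induction. Their algorithm has no variance bonus, and $\lambda$ enters its tuning. What we add is the choice of the squared \emph{midpoint} under the \emph{private} kernel. It cancels the variance that DP-Nash-VI actually computes and tolerates the two-sided clipping, while $\lambda$ appears only in the analysis. Lemma~\ref{lem:counts} is a variant of the supermartingale comparison between counts and their expectations in \citet{dann}.

Recent work improves single-agent rates by changing the algorithm, both without privacy \citep{zamir} and under local privacy \citep{richard}. We do not claim a better rate.

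\section{Problem Setup}

\subsection{Markov Games and Regret}

The game has horizon $H$, a fixed initial state $s_1$, and finite state and action sets $\mathcal S,\mathcal A,\mathcal B$ of sizes $S,A,B$. Write $x=(s,a,b)$. At step $h$, the triple $x$ yields a known reward $r_h(x)\in[0,1]$ and a next state drawn from the unknown distribution $P_h(\cdot|x)$. The player choosing $a$ maximizes total reward and the player choosing $b$ minimizes it. For a distribution $p$ and a function $f$ on $\mathcal S$, put $pf=\sum_{s'}p(s')f(s')$ and $\Var_p(f)=p(f^2)-(pf)^2$.

The best-response values against Markov policies $\nu$ of the min-player and $\mu$ of the max-player vanish at step $H+1$ and satisfy
\begin{equation}\label{eq:bellman}
\begin{aligned}
Q_h^{\dagger,\nu}&=r_h+P_hV_{h+1}^{\dagger,\nu},&
V_h^{\dagger,\nu}(s)&=\max_a\E_{b\sim\nu_h(\cdot|s)}Q_h^{\dagger,\nu}(s,a,b),\\
Q_h^{\mu,\dagger}&=r_h+P_hV_{h+1}^{\mu,\dagger},&
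V_h^{\mu,\dagger}(s)&=\min_b\E_{a\sim\mu_h(\cdot|s)}Q_h^{\mu,\dagger}(s,a,b).
\end{aligned}
\end{equation}
The Nash value $V_h^\star$ is non-random, and $0\le V_h^{\mu,\dagger}\le V_h^\star\le V_h^{\dagger,\nu}\le H-h+1$ for all $\mu,\nu$ \citep{filar}.

In episode $k\in[K]$ the learner runs a joint Markov policy $\pi^k$, with marginals $\mu^k,\nu^k$, and visits $x_1^k,\dots,x_H^k$. Set $T=HK$ and
\[
\mathrm{Regret}(K)=\sum_{k=1}^K\Big[V_1^{\dagger,\nu^k}(s_1)-V_1^{\mu^k,\dagger}(s_1)\Big].
\]

\subsection{Privacy through Noisy Counts}

Let $N_h^k(x)$ count the visits to $x$ at step $h$ before episode $k$, and let $N_h^k(x,s')$ count those followed by $s'$. Before episode $k$, a \emph{Privatizer} supplies noisy versions $\tN_h^k(x)$ and $\tN_h^k(x,s')$. Joint or local differential privacy is obtained by the choice of Privatizer. The regret theorem depends only on its accuracy.

\section{Algorithm}

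We recall the assumption and the algorithm of \citet{qw24}. Fix a privacy budget $\epsilon>0$ and a failure probability $\beta\in(0,1]$.

\begin{assumption}[Private counts]\label{assump}
There is a number $E=E_{\epsilon,\beta}\ge0$ such that, with probability at least $1-\beta/3$, for all $(k,h,x,s')$:
\begin{enumerate}
\item[(1)] $\tN_h^k(x,s')\ge0$ and $|\tN_h^k(x,s')-N_h^k(x,s')|\le E$;
\item[(2)] $\tN_h^k(x)=\sum_{s'}\tN_h^k(x,s')$ and $N_h^k(x)\le\tN_h^k(x)\le N_h^k(x)+E$.
\end{enumerate}
\end{assumption}

This is their Assumption 3.1, except that we also allow zero counts and $E=0$.

\noindent\textbf{Notation.} Throughout,
\[
\iota=\log(30HSABK/\beta)\ge1,\qquad \kappa=HS(H+E)\iota.
\]
The algorithm computes upper and lower values $\oV_h^k,\uV_h^k$. Their \emph{width} and \emph{midpoint} are
\[
D_h^k=\oV_h^k-\uV_h^k,\qquad M_h^k=\tfrac12\big(\oV_h^k+\uV_h^k\big).
\]
Once $(k,h,x)$ is fixed, we abbreviate
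\[
N=N_h^k(x),\quad n=\tN_h^k(x),\quad r=r_h(x),\quad p=P_h(\cdot|x),\quad q=\tN_h^k(x,\cdot)/n.
\]
Functions of the state written without indices, such as $\oV,\uV,D,M,V^\star$, then refer to episode $k$ and step $h+1$.

\noindent\textbf{Algorithmic design.} In episode $k$, DP-Nash-VI starts from $\oV_{H+1}^k=\uV_{H+1}^k=0$. For $h=H,\dots,1$ and each $x$, it computes
\begin{gather}
\gamma=\frac{C_1}{H}\,qD,\qquad
\Gamma=C_2\sqrt{\frac{\Var_q(M)\,\iota}{n}}+\frac{C_2\kappa}{n},\label{eq:bonus}\\
\oQ_h^k(x)=\min\{r+q\oV+\gamma+\Gamma,\,H\},\qquad
\uQ_h^k(x)=\max\{r+q\uV-\gamma-\Gamma,\,0\}.\label{eq:update}
\end{gather}
If $n=0$ the bonus is read as infinite, so $\oQ_h^k(x)=H$ and $\uQ_h^k(x)=0$. For each state $s$, the algorithm takes $\pi_h^k(\cdot,\cdot|s)$ to be any coarse correlated equilibrium (CCE) of these two payoff matrices. That is,
\begin{equation}\label{eq:cce}
\begin{aligned}
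\oV_h^k(s)&:=\E_{(a,b)\sim\pi_h^k(\cdot,\cdot|s)}\oQ_h^k(s,a,b)\ \ge\ \max_a\E_{b\sim\nu_h^k(\cdot|s)}\oQ_h^k(s,a,b),\\
\uV_h^k(s)&:=\E_{(a,b)\sim\pi_h^k(\cdot,\cdot|s)}\uQ_h^k(s,a,b)\ \le\ \min_b\E_{a\sim\mu_h^k(\cdot|s)}\uQ_h^k(s,a,b).
\end{aligned}
\end{equation}
It then runs $\pi^k$. After $K$ episodes it outputs the marginals $(\mu^{\rm out},\nu^{\rm out})$ of an episode minimizing $D_1^k(s_1)$.

On the event of Assumption~\ref{assump}, $q$ is a probability distribution whenever $n>0$, and
\begin{equation}\label{eq:order}
0\le\uQ_h^k\le\oQ_h^k\le H,\qquad 0\le\uV_h^k\le\oV_h^k\le H.
\end{equation}
This follows by backward induction, the case $n=0$ being trivial. If $0\le\uV\le\min\{\oV,H-h\}$, then $\gamma\ge0$, so $0\le\uQ_h^k(x)\le r+q\uV\le\min\{\oQ_h^k(x),H-h+1\}$. Averaging over $\pi_h^k$ gives the hypothesis at step $h$.

\section{Main results}\label{sec:results}

The following is Theorem 4.1 of \citet{qw24}, with all terms written out.

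\begin{theorem}\label{thm:main}
Fix $C_1\ge2$ and $C_2\ge19$. For every Privatizer satisfying Assumption~\ref{assump}, with probability at least $1-\beta$, DP-Nash-VI satisfies
\[
\mathrm{Regret}(K)\le\sum_{k=1}^KD_1^k(s_1)\le
C\Big(\iota\sqrt{H^2SABT}+\iota^2H^2S^2AB\,E_{\epsilon,\beta}+\iota^2H^3S^2AB\Big),
\]
where $C$ depends only on $C_1$ and $C_2$.
\end{theorem}

Qiao and Wang's Central and Local Privatizers have $E=\widetilde O(H/\epsilon)$ and $E=\widetilde O(H\sqrt K/\epsilon)$. Substituting these values gives their privacy costs $\widetilde O(H^3S^2AB/\epsilon)$ and $\widetilde O(S^2AB\sqrt{H^5T}/\epsilon)$.

\noindent\textbf{The lower-order term.} Qiao and Wang display the bound as $\widetilde O(\sqrt{H^2SABT}+H^2S^2ABE_{\epsilon,\beta})$. Their proof (Appendix B.3) ends with the same three terms as ours, and $H^3S^2AB$ is then omitted as lower order. The other two terms absorb it when $K\ge H^3S^3AB$ or $E\ge H$. The next statement, which is not used in our proof, shows that no analysis of this algorithm can remove it for all parameters.

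\begin{proposition}\label{prop:burn}
Fix $C_1,C_2>0$. Let $H$ be even and large enough in terms of $C_2$, and let $A\ge2$, $B=1$, $K=H^2S^2A$. There are a game and a rule for selecting the CCE such that, under Assumption~\ref{assump}, $\mathrm{Regret}(K)\ge H^3S^2AB/2$ with probability at least $1-\beta$.
\end{proposition}

For $E\le1$, the first two terms of Theorem~\ref{thm:main} are only $\widetilde O(H^{5/2}S^2AB)$ in this example. The proof is in Appendix~\ref{app:burn}.

\noindent\textbf{PAC guarantee.} By Lemma~\ref{lem:ucb}, the gap $V_1^{\dagger,\nu^{\rm out}}(s_1)-V_1^{\mu^{\rm out},\dagger}(s_1)$ is at most $\min_kD_1^k(s_1)$. It is therefore at most the bound of Theorem~\ref{thm:main} divided by $K$. This is their Theorem 4.2, with the same convention about the lower-order term.

\section{Proof overview}

The proof has three steps.

\noindent\textbf{Step (1).} We apply Bernstein's inequality to $S+1$ fixed functions, namely $V^\star$ and the indicators of the states. Working with sums instead of averages makes the privacy noise an additive error.

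\noindent\textbf{Step (2).} These bounds show that the best-response values lie in $[\uV,\oV]$. Hence the regret of episode $k$ is at most $D_1^k(s_1)$.

\noindent\textbf{Step (3).} To bound the width, ignore clipping for a moment. The bonuses in \eqref{eq:update} have opposite signs, so the new midpoint is $r+qM$, and its square is at most $(qM)^2+2H$. By AM--GM, the bonus $2\Gamma$ adds at most $\lambda\Var_q(M)$ and a multiple of $1/n$ to the width. The identity
\[
\lambda\Var_q(M)+\lambda(qM)^2=\lambda\,q(M^2)
\]
therefore closes a linear recursion for $W=D+\lambda M^2$. Clipping can raise the midpoint, but it also shrinks the width, and for $\lambda\le1/H$ the second effect pays for the first. Each step then costs $O(\lambda H+(\iota/\lambda+\kappa)/n)$. The reciprocal counts sum to $O(HSAB\iota)$, and optimizing $\lambda$ gives the theorem.

\section{Conclusion}

The regret bound of DP-Nash-VI follows from optimism and one linear recursion. The cancellation behind that recursion uses neither the equilibrium property of $\pi^k$ nor the accuracy of the private kernel. It may therefore be useful for other algorithms whose bonus is the variance of a midpoint.

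\begin{thebibliography}{99}

\bibitem[Azar et~al.(2017)]{azar}
M.~G. Azar, I.~Osband and R.~Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Dann et~al.(2017)]{dann}
C.~Dann, T.~Lattimore and E.~Brunskill. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. \emph{NeurIPS}, 2017.

\bibitem[Dwork et~al.(2006)]{dwork}
C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.

\bibitem[Filar and Vrieze(1997)]{filar}
J.~Filar and K.~Vrieze. \emph{Competitive Markov Decision Processes}. Springer, 1997.

\bibitem[Goo and Hong(2026)]{goo}
T.~Goo and K.~Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.

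\bibitem[Lee and Oh(2025)]{lee}
H.~Lee and M.-h. Oh. Minimax optimal reinforcement learning with quasi-optimism. \emph{ICLR}, 2025. arXiv:2503.00810.

\bibitem[Liu et~al.(2021)]{liu}
Q.~Liu, T.~Yu, Y.~Bai and C.~Jin. A sharp analysis of model-based reinforcement learning with self-play. \emph{ICML}, 2021. arXiv:2010.01604.

\bibitem[M\'enard et~al.(2021)]{menard}
P.~M\'enard, O.~D. Domingues, A.~Jonsson, E.~Kaufmann, E.~Leurent and M.~Valko. Fast active learning for pure exploration in reinforcement learning. \emph{ICML}, 2021. arXiv:2007.13442.

\bibitem[Qiao and Wang(2023)]{qw23}
D.~Qiao and Y.-X. Wang. Near-optimal differentially private reinforcement learning. \emph{AISTATS}, 2023. arXiv:2212.04680.

\bibitem[Qiao and Wang(2024)]{qw24}
D.~Qiao and Y.-X. Wang. Differentially private reinforcement learning with self-play. arXiv:2404.07559, 2024.

\bibitem[Richard(2026)]{richard}
H.~Richard. Improved regret bounds in tabular RL under local differential privacy. arXiv:2611.03026, 2026.

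\bibitem[Zamir et~al.(2026)]{zamir}
G.~Zamir, V.~Boone, M.~Zurek and Y.~Chen. Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.

\bibitem[Zhang et~al.(2021)]{zhang}
Z.~Zhang, X.~Ji and S.~S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. \emph{COLT}, 2021.

\end{thebibliography}

\appendix

\section{Proof of the main theorem}\label{app:main}

\subsection{Properties of the private kernel}

We use Bernstein's inequality in the following form \citep[Section 2.8]{blm}. If $X_1,\dots,X_m$ are i.i.d.\ in $[0,1]$ with variance $\sigma^2$, then for $t>0$,
\begin{equation}\label{eq:bernstein}
\P\Big(\Big|\sum_{i=1}^m(X_i-\E X_i)\Big|>\sqrt{2m\sigma^2t}+t\Big)\le2e^{-t}.
\end{equation}

\begin{lemma}\label{lem:kernel}
With probability at least $1-2\beta/3$, the event of Assumption~\ref{assump} holds and, for all $(k,h,x)$ with $n>0$ and all $g:\mathcal S\to\mathbb R$,
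\begin{align}
|(q-p)V^\star|&\le2\sqrt{\frac{\Var_p(V^\star)\,\iota}{n}}+\frac{2\kappa}{n},\label{eq:star}\\
|(q-p)g|&\le\frac{\min\{p|g|,\,q|g|\}}{H}+\frac{\|g\|_\infty}{H}\cdot\frac{8\kappa}{n}.\label{eq:any}
\end{align}
\end{lemma}

\begin{proof}
For each $(h,x)$, draw $K$ independent samples from $P_h(\cdot|x)$ in advance, and use the $j$-th at the $j$-th visit. Let $f$ be either $V_{h+1}^\star/H$ or the indicator of a state. Apply \eqref{eq:bernstein} with $t=2\iota$ to the values of $f$ on the first $m$ samples, for each $m\le K$. A union bound over $(h,x,f,m)$ shows that, outside an event of probability $2HSABK(S+1)e^{-2\iota}\le\beta/3$,
\[
\Big|\sum_{s'}N_h^k(x,s')f(s')-N\,pf\Big|\le2\sqrt{N\,\Var_p(f)\,\iota}+2\iota
\qquad\text{for all }(k,h,x,f).
\]
On the event of Assumption~\ref{assump}, replacing true counts by private counts changes the left side by at most $E\|f\|_1+E\,pf\le2E\|f\|_1$, and turns it into $n|(q-p)f|$. Since $N\le n$,
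\[
|(q-p)f|\le2\sqrt{\frac{\Var_p(f)\,\iota}{n}}+\frac{2(\iota+E\|f\|_1)}{n}.
\]
Taking $f=V^\star/H$ gives \eqref{eq:star}, because $H(\iota+ES)\le\kappa$. Taking the indicator of $s'$ and using AM--GM gives
\[
\delta:=|q(s')-p(s')|\le2\sqrt{\frac{p(s')\iota}{n}}+\frac{2(\iota+E)}{n}
\le\frac{p(s')}{H+1}+\frac{4(H+E)\iota}{n}.
\]
Substitute $p(s')\le\min\{p(s'),q(s')\}+\delta$ and solve for $\delta$:
\[
\delta\le\frac{\min\{p(s'),q(s')\}}{H}+\frac{8(H+E)\iota}{n}.
\]
Multiplying by $|g(s')|$ and summing over $s'$ gives \eqref{eq:any}.
\end{proof}

\subsection{Proof of UCB and LCB}

\begin{lemma}\label{lem:ucb}
On the event of Lemma~\ref{lem:kernel}, $\uV_h^k\le V_h^{\mu^k,\dagger}\le V_h^\star\le V_h^{\dagger,\nu^k}\le\oV_h^k$ for all $k,h$.
\end{lemma}

\begin{proof}
The claim is trivial at step $H+1$. Assume it at step $h+1$, and fix $x$ with $n>0$. Since $|V^\star-M|\le D/2$ and $D\le H$, the function $g=(V^\star-qM)^2\le H^2$ satisfies $g\le2(M-qM)^2+HD/2$. So by \eqref{eq:any},
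\[
\Var_p(V^\star)\le pg\le2\,qg+\frac{8H\kappa}{n}\le4\Var_q(M)+H\Big(qD+\frac{8\kappa}{n}\Big).
\]
Insert this in \eqref{eq:star}. Using $2\sqrt{Hy\iota/n}\le y/H+H^2\iota/n$ with $y=qD+8\kappa/n$, and $H^2\iota\le\kappa$, we get
\[
|(q-p)V^\star|\le4\sqrt{\frac{\Var_q(M)\,\iota}{n}}+\frac{qD}{H}+\frac{11\kappa}{n}.
\]
If $\uV\le f\le\oV$, then $|f-V^\star|\le D$, so \eqref{eq:any} gives $|(q-p)(f-V^\star)|\le qD/H+8\kappa/n$. Adding the last two bounds, and recalling $C_1\ge2$ and $C_2\ge19$, we obtain $|(q-p)f|\le\gamma+\Gamma$. Hence
\[
q\uV-\gamma-\Gamma\le pf\le q\oV+\gamma+\Gamma.
\]
Apply this to $f=V_{h+1}^{\dagger,\nu^k}$ and to $f=V_{h+1}^{\mu^k,\dagger}$. True $Q$-values lie in $[0,H]$, so \eqref{eq:update} yields $Q_h^{\dagger,\nu^k}(x)\le\oQ_h^k(x)$ and $Q_h^{\mu^k,\dagger}(x)\ge\uQ_h^k(x)$. Both are trivial when $n=0$. Comparing \eqref{eq:cce} with \eqref{eq:bellman} now gives the claim at step $h$.
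\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $0<\lambda\le1/H$ and define the potential
\[
\Phi(u,l)=u-l+\lambda\Big(\frac{u+l}{2}\Big)^2,\qquad
W_h^k=\Phi\big(\oV_h^k,\uV_h^k\big)=D_h^k+\lambda(M_h^k)^2.
\]
The function $\Phi$ is convex, and $0\le\Phi(u,l)\le2H$ for $0\le l\le u\le H$.

\begin{lemma}\label{lem:potential}
On the event of Assumption~\ref{assump}, for all $(k,h,x)$ with $n>0$,
\[
\Phi\big(\oQ_h^k(x),\uQ_h^k(x)\big)\le\Big(1+\frac{2C_1}{H}\Big)qW+2\lambda H+\frac{C_2^2\iota/\lambda+2C_2\kappa}{n}.
\]
\end{lemma}

\begin{proof}
Write $u=\oQ_h^k(x)$, $l=\uQ_h^k(x)$ and $c=(u+l)/2$. Before clipping, the interval in \eqref{eq:update} has midpoint $r+qM$ and width $G=qD+2\gamma+2\Gamma$. Let $z=G-(u-l)\ge0$ be the width removed by clipping. Since $u\le r+qM+G/2$,
\[
c=u-\frac{G-z}{2}\le qM+1+\frac z2.
\]
Both $c$ and $qM$ lie in $[0,H]$ by \eqref{eq:order}, so $c^2-(qM)^2\le2H+Hz$. As $\lambda H\le1$,
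\[
\Phi(u,l)=G-z+\lambda c^2\le G+\lambda(qM)^2+2\lambda H.
\]
By \eqref{eq:bonus} and AM--GM,
\[
G\le\Big(1+\frac{2C_1}{H}\Big)qD+\lambda\Var_q(M)+\frac{C_2^2\iota/\lambda+2C_2\kappa}{n}.
\]
Combine the last two displays using $\Var_q(M)+(qM)^2=q(M^2)$.
\end{proof}

Let $d_h^k(x)$ be the probability that the policy $\pi^k$ visits $x$ at step $h$ of the true game, and put
\[
w_h^k=\sum_x\frac{d_h^k(x)}{N_h^k(x)+2}.
\]

\begin{lemma}\label{lem:counts}
With probability at least $1-\beta/3$, we have $\sum_{k=1}^K\sum_{h=1}^Hw_h^k\le2HSAB\iota$.
\end{lemma}

\begin{proof}
Fix $h$ and let $Z_k=\prod_x(N_h^k(x)+1)^{-1}$. Episode $k$ increases exactly one of these counts, so
\[
Z_{k+1}=Z_k\Big(1-\frac1{N_h^k(x_h^k)+2}\Big).
\]
Given everything before episode $k$, including $\pi^k$, the mean of $Z_{k+1}$ is $Z_k(1-w_h^k)\le Z_ke^{-w_h^k}$. Thus $\E[Z_{K+1}\exp(\sum_kw_h^k)]\le Z_1=1$. Since $Z_{K+1}\ge(K+1)^{-SAB}$, Markov's inequality gives
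\[
\sum_kw_h^k\le SAB\log(K+1)+\log(3H/\beta)\le2SAB\iota
\]
with probability at least $1-\beta/(3H)$. Take a union bound over $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The events of Lemmas~\ref{lem:kernel} and~\ref{lem:counts} hold together with probability at least $1-\beta$. The rest of the argument is deterministic on their intersection. Set
\[
\theta=\Big(1+\frac{2C_1}{H}\Big)\Big(1+\frac1H\Big),\qquad
\Lambda=\frac{C_2^2\iota}{\lambda}+(2C_2+32C_1+16)\kappa.
\]
We claim that for every $(k,h,x)$,
\begin{equation}\label{eq:rec}
\Phi\big(\oQ_h^k(x),\uQ_h^k(x)\big)\le\theta\,pW+2\lambda H+\frac{3\Lambda}{N+2}.
\end{equation}
If $N=0$, this holds because $\Phi\le2H\le\Lambda$. If $N\ge1$, then $n\ge N\ge(N+2)/3$, and \eqref{eq:any} gives $qW\le(1+1/H)\,pW+16\kappa/n$. Substituting both facts in Lemma~\ref{lem:potential} proves \eqref{eq:rec}.

Fix $k$, and let $y_h$ be the mean of $W_h^k$ under the step-$h$ state distribution of $\pi^k$ in the true game. Averaging \eqref{eq:rec} against $d_h^k$ and using the convexity of $\Phi$ gives
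\[
y_h\le\theta y_{h+1}+2\lambda H+3\Lambda w_h^k.
\]
Here $y_{H+1}=0$, $y_1=W_1^k(s_1)\ge D_1^k(s_1)$ and $\theta^H\le e^{2C_1+1}$. Iterate over $h$ and sum over $k$. By Lemmas~\ref{lem:ucb} and~\ref{lem:counts},
\[
\mathrm{Regret}(K)\le\sum_{k=1}^KD_1^k(s_1)\le e^{2C_1+1}\big(2\lambda H^2K+6\Lambda HSAB\iota\big).
\]
Finally choose $\lambda=\min\{1/H,\ \iota\sqrt{SAB/(HK)}\}$. Then
\[
\lambda H^2K\le\iota\sqrt{H^3SABK},\qquad
\frac{\iota}{\lambda}\,HSAB\iota\le\iota\sqrt{H^3SABK}+\iota^2H^2SAB,
\]
and $\kappa HSAB\iota=\iota^2H^2S^2AB(H+E)$. Since $T=HK$, this is the stated bound.
\end{proof}

\section{Missing proof in Section~\ref{sec:results}}\label{app:burn}

\begin{proof}[Proof of Proposition~\ref{prop:burn}]
Let every transition be uniform on $\mathcal S$. Action $1$ has reward $0$, and every other action has reward $1$. Since $B=1$, playing the lowest-numbered maximizer of $\oQ_h^k(s,\cdot)$ is a valid CCE rule.

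For $h\ge2$, the total number of visits to a state $s$ at step $h$ is binomial with mean $H^2SA$. By \eqref{eq:bernstein} with $t=2\iota$, all these numbers are at most $2H^2SA+3\iota$, with probability at least $1-\beta/3$. Work on this event and that of Assumption~\ref{assump}. In every episode, each $(h,s)$ with $h\ge2$ then has an action with $n\le2H^2S+3\iota+E$. For this action,
\[
\frac n\kappa\le\frac2\iota+\frac3{H^2}+\frac1H\le\frac{C_2}{2}
\]
once $H$ is large, because $\iota\ge\log H$. So its bonus satisfies $\Gamma\ge2$. As $\gamma\ge0$ by \eqref{eq:order},
\[
\min_s\oV_h^k(s)\ge\min\Big\{H,\ 2+\min_s\oV_{h+1}^k(s)\Big\}\qquad(2\le h\le H).
\]
Therefore $\oV_{H/2+1}^k\equiv H$, and so $\oQ_h^k\equiv H$ for all $h\le H/2$. The algorithm plays action $1$ at each of these steps, whereas the optimal value is $H$. Every episode thus has regret at least $H/2$, and $\mathrm{Regret}(K)\ge HK/2=H^3S^2AB/2$.
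\end{proof}

\end{document}
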